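\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Martingale Proof of the Entropy Bound\\ for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Russo and Van Roy's bounds on the Bayesian regret and the information ratio of Thompson sampling, with the original hypotheses and constants. We attach a martingale to each action so that expected regret equals the mean of the martingale attached to the optimal action. Hoeffding's lemma and one use of Jensen's inequality then bound this mean. The same argument covers unstructured, full information, linear and semi-bandit problems.
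\end{abstract}

\section{Introduction}

This paper concerns an agent who acts repeatedly in an unknown environment and sees only the outcomes of the actions she takes. Thompson sampling \citep{thompson1933} tells her to play each action with the posterior probability that it is the optimal action $A^*$. \citet{rvr2016} proved that the expected regret of this rule over $T$ periods is at most $\sqrt{\overline\Gamma H(A^*)T}$, where $H(A^*)$ is the prior entropy of $A^*$ and $\overline\Gamma$ is any bound on a quantity they called the \emph{information ratio}. Most of their work goes into bounding this ratio, which they did for four kinds of feedback.

That work is indirect. Information gain is written as an average of Kullback--Leibler divergences, each divergence is compared with a squared difference of means, and these differences are compared with regret. We show that all three steps can be skipped. Regret is exactly the bias that arises when a family of mean-zero statistics is evaluated at the index $A^*$, and the entropy of an index limits the bias it can create.

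\subsection{Preview of Results}\label{sec:preview}

Suppose that actions are vectors in $\mathbb R^d$, rewards lie in $[0,1]$, and mean rewards are linear in the action. Let $A_t$ be the action played at time $t$, let $S_t^+$ be the pseudoinverse of its second moment matrix given the past, and let $\eps_t(a)$ be the reward of action $a$ minus its posterior mean. Put $k_t(a)=a^\top S_t^+A_t$. Given the past, $A_t$ is an independent copy of $A^*$, and computing two moments gives
\[
\E\sum_{t=1}^T k_t(A^*)\,\eps_t(A_t)=\E[\Reg(T)],
\qquad
\E\sum_{t=1}^T k_t(A^*)^2\le dT .
\]
For fixed $a$ and $\lambda$, Hoeffding's lemma shows that $W(a)=\sum_t\big(\lambda k_t(a)\eps_t(A_t)-\lambda^2k_t(a)^2/8\big)$ satisfies $\E e^{W(a)}\le1$. Writing $\alpha$ for the prior law of $A^*$, Jensen's inequality gives
\[
\lambda\,\E[\Reg(T)]-\frac{\lambda^2dT}{8}-H(A^*)
\;\le\;\E\log\big(\alpha(A^*)e^{W(A^*)}\big)
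\;\le\;\log\sum_a\alpha(a)\,\E e^{W(a)}\;\le\;0 .
\]
The best $\lambda$ yields $\E[\Reg(T)]\le\sqrt{d\,H(A^*)\,T/2}$.

Apart from the two moments, which take one line each in Section~\ref{sec:linear}, this is the whole proof of the linear bandit bound. It uses no mutual information, Kullback--Leibler divergence or chain rule, and neither Pinsker's inequality nor the Cauchy--Schwarz inequality. Run for a single period, the argument also bounds the information ratio. Other kinds of feedback need only other weights. Theorem~\ref{thm:main} is the full statement.

\subsection{Related Work}

The shortest earlier proof that we know for linear bandits is that of \citet{rvr2016}, with their trace--rank inequality replaced by a decoupling inequality of the kind used by \citet{zhang2022} and \citet{foster2023}. It has five steps: Cauchy--Schwarz in the norm defined by $S_t$; Pinsker's inequality; an identity between information gain and an average of divergences; Cauchy--Schwarz over time; and a telescoping sum of information gains. Our proof shares with it the computation $\mathrm{Trace}(S_t^+S_t)\le d$. Hoeffding's lemma takes the place of Pinsker's inequality, to which it is dual. The other four steps give way to an exact formula for regret and one use of Jensen's inequality. The saving is greater for semi-bandit feedback, where the original proof needs an appendix with two further lemmas and ours is no longer than in the linear case.

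The closest precedent is the work of \citet{zimmert2019}. They brought unbiased loss estimators into the Bayesian analysis of a variant of Thompson sampling, bounded the information ratio by the stability of mirror descent, and observed that shifting the estimators gains a factor of two in regret. \citet{lattimore2021} and \citet{foster2022} developed a general duality between estimators and information ratios. \citet{neu2022} combined importance weights with convex conjugacy to bound a lifted information ratio by twice the number of actions when losses are binary. For linear models, both they and \citet{gouverneur2023} adapt the original proof. Our single-period argument belongs to this dual line of work, but needs no mirror descent or minimax theorem.

None of our ingredients is new. The weights come from adversarial bandit algorithms \citep{auer2002,dani2007,audibert2014}. Fact~\ref{fact:selection} is a version of the selection bias bound of \citet{russozou2020}, and like it is an instance of the variational inequality of \citet{donsker1975}. Its hypothesis is the standard one for self-normalized processes \citep{pena2004}. \citet{seldin2011} applied such inequalities to importance-weighted martingales in a frequentist bandit analysis. Under full information, bounding regret by the largest of a family of martingales is classical \citep[see e.g.][]{abernethy2009}. Our contribution is to center the estimators at the posterior mean and evaluate them at $A^*$, so that the regret of Thompson sampling becomes a single selection bias and all four of the original constants come out exactly. We have not seen this proof elsewhere.

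\section{Problem Formulation}

We use the model of \citet{rvr2016}. A distribution $p^*$ is drawn from a prior over a family $\mathcal P$. Given $p^*$, the outcome vectors $Y_t=(Y_{t,a})_{a\in\A}$ for $t=1,2,\dots$ are independent with law $p^*$, and their entries lie in a subset of a Euclidean space. At time $t$ the agent picks $A_t\in\A$, sees $Y_{t,A_t}$, and earns $R(Y_{t,A_t})$, where $R$ is a known function. The optimal action $A^*$ is a function of $p^*$ that maximizes $\E[R(Y_{t,a})\mid p^*]$. (Any randomness used to break ties can be regarded as part of $p^*$.) Regret is
\[
\Reg(T)=\sum_{t=1}^T\big[R(Y_{t,A^*})-R(Y_{t,A_t})\big].
\]

\paragraph{Histories and randomization:}
Let $\F_t$ be generated by $(A_s,Y_{s,A_s})_{s<t}$. The action $A_t$ is a function of this history and of a random seed $U_t$ that is independent of $p^*$, the outcomes and the other seeds. We write $\Prob_t$ and $\E_t$ for probability and expectation given $\F_t$. When working under $\Prob_t$ we hold the history fixed, and conclusions hold for almost every history.

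\begin{assumption}\label{ass}
The set $\A$ is finite, and $R$ takes values in an interval of length one.
\end{assumption}

\section{Two Basic Inequalities}

The analysis rests on two facts, both of which we prove.

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
If $\xi$ has mean zero and lies in an interval of length one, then $\E e^{s\xi}\le e^{s^2/8}$ for all $s\in\mathbb R$.
\end{fact}
\begin{proof}
The function $\psi(s)=\log\E e^{s\xi}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the law reweighted by $e^{s\xi-\psi(s)}$. This is at most $1/4$, since $\xi$ stays within $1/2$ of the midpoint of the interval.
\end{proof}

Let $X$ take finitely many values and let $\G$ be a sigma-algebra. With $\alpha(x)=\Prob(X=x)$ and $q(x)=\Prob(X=x\mid\G)$, the entropy and conditional entropy of $X$ are
\[
H(X)=-\E\log\alpha(X),\qquad H(X\mid\G)=-\E\log q(X).
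\]

\begin{fact}\label{fact:selection}
Let $Z(x)$ and $V(x)\ge0$ be $\G$-measurable random variables with $\E e^{\lambda Z(x)-\lambda^2V(x)/8}\le1$ for all $x$ and all $\lambda\in\mathbb R$. If $\E V(X)\le v$ for a constant $v>0$, then\footnote{The variable $Z(X)$ is integrable, because $|Z|\le V/8+e^{Z-V/8}+e^{-Z-V/8}$ and $X$ has finitely many values.}
\[
\big(\E Z(X)\big)^2\le\frac v2\,\big(H(X)-H(X\mid\G)\big).
\]
\end{fact}
\begin{proof}
Put $W(x)=\lambda Z(x)-\lambda^2V(x)/8$. Then
\begin{align*}
\lambda\,\E Z(X)-\frac{\lambda^2v}{8}-H(X)+H(X\mid\G)
&\le\E\log\frac{\alpha(X)e^{W(X)}}{q(X)}
\overset{(a)}{\le}\log\E\frac{\alpha(X)e^{W(X)}}{q(X)}\\
&\overset{(b)}{\le}\log\sum_x\alpha(x)\,\E e^{W(x)}\le0 .
\end{align*}
Here (a) is Jensen's inequality. For (b), condition on $\G$: the value $x$ then has probability $q(x)$, which cancels the denominator, and including the values with $q(x)=0$ can only enlarge the sum. Now take $\lambda=4\,\E Z(X)/v$.
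\end{proof}

The explicit regret bounds need only the case in which $\G$ contains all events. Then $q(X)=1$ and $H(X\mid\G)=0$, and the proof is the one displayed in Section~\ref{sec:preview}.

\section{Thompson Sampling}

Let $\alpha_t(a)=\Prob_t(A^*=a)$. Thompson sampling is the policy with $\Prob_t(A_t=a)=\alpha_t(a)$ for all $a$. The history is a function of $(U_s,Y_s)_{s<t}$. Hence, under $\Prob_t$,
\begin{equation}\label{eq:indep}
A_t\text{ has law }\alpha_t\text{ and is independent of }(p^*,Y_t),
\end{equation}
and the law of $Y_t$ given $p^*$ is still $p^*$.

Let $\mu_t(a)=\E_tR(Y_{t,a})$ and $\eps_t(a)=R(Y_{t,a})-\mu_t(a)$. As in \citet{rvr2014}, \eqref{eq:indep} gives $\E_tR(Y_{t,A_t})=\E_t\mu_t(A_t)=\E_t\mu_t(A^*)$. The expected regret in period $t$ is therefore
\begin{equation}\label{eq:delta}
\Delta_t:=\E_t\big[R(Y_{t,A^*})-R(Y_{t,A_t})\big]=\E_t\,\eps_t(A^*).
\end{equation}

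\section{The Main Theorem and a General Regret Bound}

Let $H_t$ be the entropy of $\alpha_t$, so that $H_1=H(A^*)$. The information gain in period $t$ is $I_t=H_t-\E_tH_{t+1}$, which \citet{rvr2016} denote by $I_t(A^*;(A_t,Y_{t,A_t}))$. The information ratio is $\Gamma_t=\Delta_t^2/I_t$, and we read $\Gamma_t\le c$ as $\Delta_t^2\le cI_t$. The following statement collects their Propositions 1 and 3--6.

\begin{theorem}[\citealp{rvr2016}]\label{thm:main}
Under Assumption~\ref{ass}, Thompson sampling has the following properties for every prior and every horizon $T$.
\begin{enumerate}
\item[(i)] If $\Gamma_t\le\overline\Gamma$ almost surely for all $t\le T$, then $\E[\Reg(T)]\le\sqrt{\overline\Gamma H(A^*)T}$.
\item[(ii)] In each case below, $\Gamma_t\le v/2$ almost surely for all $t$, and $\E[\Reg(T)]\le\sqrt{v\,H(A^*)\,T/2}$.
\begin{enumerate}
\item[(a)] $v=|\A|$, with no further assumption.
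\item[(b)] $v=1$, if there are random variables $X_t$ with $Y_{t,a}=(a,X_t)$ for all $a$.
\item[(c)] $v=d$, if $\A\subset\mathbb R^d$ and each $p\in\mathcal P$ has a vector $\theta_p\in\mathbb R^d$ such that every action $a$ has mean reward $a^\top\theta_p$ under $p$.
\item[(d)] $v=d/m^2$, if actions are subsets of $\{1,\dots,d\}$ of size at most $m$, $Y_{t,a}=(\theta_{t,i})_{i\in a}$ and $R(Y_{t,a})=\frac1m\sum_{i\in a}\theta_{t,i}$, where $\theta_{t,1},\dots,\theta_{t,d}\in[-\frac12,\frac12]$ are independent given $\F_t$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (i) follows in one line from the definition of $\Gamma_t$, and we claim no improvement on its known proof, given here in the telescoping form of \citet{bubeck2019}. By Cauchy--Schwarz,
\[
\big(\E[\Reg(T)]\big)^2\le T\sum_{t=1}^T\E[\Delta_t^2]\le T\,\overline\Gamma\sum_{t=1}^T(\E H_t-\E H_{t+1})\le T\,\overline\Gamma H(A^*).
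\]
The substance of the theorem is part (ii). We prove it without using part (i), by means of the following notion.

\begin{defn}
A \emph{score of size} $v>0$ consists of $\F_{t+1}$-measurable random variables $Z_t(a)$ and $V_t(a)\ge0$, one pair for each time $t$ and action $a$, such that
\begin{gather}
\E_t\,e^{\lambda Z_t(a)-\lambda^2V_t(a)/8}\le1\quad\text{for all }a\in\A,\ \lambda\in\mathbb R,\label{eq:mgf}\\
\E_tZ_t(A^*)=\E_t\,\eps_t(A^*),\qquad\E_tV_t(A^*)\le v.\label{eq:moments}
\end{gather}
\end{defn}

One can think of $Z_t(a)$ as an estimate of $\eps_t(a)$ that is available even when $a$ is not played.

\begin{proposition}\label{prop:general}
If there is a score of size $v$, then $\E[\Reg(T)]\le\sqrt{v\,H(A^*)\,T/2}$, and $\Gamma_t\le v/2$ almost surely for all $t$.
\end{proposition}
\begin{proof}
Let $Z=\sum_{t\le T}Z_t$ and $V=\sum_{t\le T}V_t$. Applying \eqref{eq:mgf} for $t=T,T-1,\dots,1$ in turn gives $\E e^{\lambda Z(a)-\lambda^2V(a)/8}\le1$. By \eqref{eq:delta} and \eqref{eq:moments}, $\E Z(A^*)=\E[\Reg(T)]$ and $\E V(A^*)\le vT$. Fact~\ref{fact:selection}, with $X=A^*$ and $\G$ containing all events, gives the regret bound. The same fact under $\Prob_t$, applied to $Z_t$ and $V_t$ with $\G=\F_{t+1}$, reads $\Delta_t^2\le\frac v2I_t$.
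\end{proof}

\section{Constructing the Scores}\label{sec:scores}

It remains to write down a score in each of the four cases. We fix a time and a history, and drop the subscript $t$ from $\E_t,\Prob_t,A_t,Y_t,\alpha_t,\eps_t,Z_t$ and $V_t$.

Every score below has the form $Z(a)=\sum_ik_i\xi_i$ and $V(a)=\sum_ik_i^2$, with a single term except in case (d). The weights $k_i$ are determined by $a$ and $A$. Given $A$, the $\xi_i$ are independent and centered, by \eqref{eq:indep} and the hypothesis of case (d), and each lies in an interval of length one. Fact~\ref{fact:hoeffding} then gives
\[
\E\big[e^{\lambda Z(a)}\mid A\big]=\prod_i\E\big[e^{\lambda k_i\xi_i}\mid A\big]\le e^{\lambda^2V(a)/8},
\]
which implies \eqref{eq:mgf}. Only observed quantities receive nonzero weight, so the score is $\F_{t+1}$-measurable. Thus we need only check the two moments in \eqref{eq:moments}.

\subsection{Worst Case Bound}

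With no structure available, we weight the observed reward by its inverse probability.

\begin{proposition}
There is always a score of size $|\A|$.
\end{proposition}
\begin{proof}
Let $k(a)=\mathbf 1\{a=A\}/\alpha(A)$, $Z(a)=k(a)\eps(A)$ and $V(a)=k(a)^2$. By \eqref{eq:indep}, the event $A=A^*$ has probability $\alpha(A^*)$ given $(p^*,Y)$. Hence $\E[Z(A^*)\mid p^*,Y]=\eps(A^*)$ and $\E V(A^*)=\E[1/\alpha(A^*)]\le|\A|$.
\end{proof}

\subsection{Full Information}

Here every reward is observed, so there is nothing to estimate.

\begin{proposition}
In case (b) there is a score of size $1$.
\end{proposition}
\begin{proof}
Take $Z(a)=\eps(a)$ and $V(a)=1$.
\end{proof}

\subsection{Linear Optimization Under Bandit Feedback}\label{sec:linear}

A linear model lets us extrapolate from the action played to the others by least squares.

\begin{proposition}
In case (c) there is a score of size $d$.
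\end{proposition}
\begin{proof}
We may take $\theta_p$ in the span of $\A$. It is then a linear function of the vector of mean rewards, so $\theta_{p^*}$ is integrable. With $\delta=\theta_{p^*}-\E\theta_{p^*}$ we have $\E[\eps(a)\mid p^*]=a^\top\delta$.

Let $S=\sum_b\alpha(b)\,bb^\top$, with pseudoinverse $S^+$. The matrix $S^+S$ is the orthogonal projection onto the span of the support of $\alpha$, which contains $A^*$ almost surely. Let $k(a)=a^\top S^+A$, $Z(a)=k(a)\eps(A)$ and $V(a)=k(a)^2$. Averaging over $A$ by \eqref{eq:indep},
\begin{gather*}
\E[Z(A^*)\mid p^*]=\sum_b\alpha(b)\,(A^{*\top}S^+b)(b^\top\delta)=A^{*\top}S^+S\,\delta=A^{*\top}\delta=\E[\eps(A^*)\mid p^*],\\
\E V(A^*)=\E\big[A^{*\top}S^+SS^+A^*\big]=\E\big[A^{*\top}S^+A^*\big]=\mathrm{Trace}(S^+S)\le d.\qedhere
\end{gather*}
\end{proof}

\subsection{Combinatorial Action Sets and Semi-Bandit Feedback}

When each selected coordinate is observed, we weight the coordinates separately.

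\begin{proposition}
In case (d) there is a score of size $d/m^2$.
\end{proposition}
\begin{proof}
Let $\xi_i=\theta_{t,i}-\E\theta_{t,i}$ and $\beta_i=\Prob(i\in A)=\Prob(i\in A^*)$. Discard the coordinates with $\beta_i=0$, which almost surely lie in neither $A$ nor $A^*$. Let
\[
Z(a)=\sum_{i\in a\cap A}\frac{\xi_i}{m\beta_i},\qquad V(a)=\sum_{i\in a\cap A}\frac1{(m\beta_i)^2}.
\]
By \eqref{eq:indep}, the event $i\in A$ has probability $\beta_i$ given $(p^*,Y)$. Hence
\[
\E[Z(A^*)\mid p^*,Y]=\frac1m\sum_{i\in A^*}\xi_i=\eps(A^*),\qquad
\E V(A^*)=\sum_i\frac{\beta_i^2}{(m\beta_i)^2}\le\frac d{m^2}.\qedhere
\]
\end{proof}

Together with Proposition~\ref{prop:general}, these four scores complete the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The entropy bounds for Thompson sampling follow from viewing regret as a selection bias. Probability matching is used twice. It makes the expected regret equal to $\E_t\,\eps_t(A^*)$, and it makes the second moment of the weights at $A^*$ at most a dimension, however small some sampling probabilities may be. The entropy enters only as the expected cost $-\E\log\alpha(A^*)$ of keeping one term of a mixture. For a new feedback structure, it suffices to find a score and compute two moments.

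\appendix
\section{Technical Extensions}

The two extensions in the appendix of \citet{rvr2016} follow from the same proof.

\subsection{Infinite Action Spaces}
We never used that $A^*$ is optimal, only that it is a function of $p^*$ with finitely many values. In a linear problem with infinitely many actions, let $\tilde A$ be such a function whose mean reward is always within $\epsilon$ of the best. The policy that samples from the posterior law of $\tilde A$ then has expected regret at most $\epsilon T+\sqrt{d\,H(\tilde A)\,T/2}$.

\subsection{Unbounded Noise}
Boundedness was used only for integrability and for Fact~\ref{fact:hoeffding}. Suppose instead that rewards are integrable and that, for some $\sigma>0$, $\E_te^{s\eps_t(a)}\le e^{\sigma^2s^2/2}$ for all $s$, $t$ and $a$. In case (d), assume this of each centered coordinate $\xi_i$. The scores of Section~\ref{sec:scores} remain valid once $V$ is multiplied by $4\sigma^2$. In each of the four cases we obtain $\Gamma_t\le2\sigma^2v$ and $\E[\Reg(T)]\le\sigma\sqrt{2v\,H(A^*)\,T}$.

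\end{document}
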